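# Fixpoint Characterizations of Three-Valued Disjunctive Hybrid MKNF Knowledge Bases with Fewer Head-Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid MKNF knowledge bases combine rules with an ontology. Killen and You characterized their three-valued models by imposing a fixpoint condition on every head-cut, that is, on every selection of one head atom from each relevant rule. We ask how many head-cuts are needed for a finite ground program. Let $n$ count the true atoms or the undefined atoms, whichever are more numerous, among those that occur in heads offering a choice. We show that $\binom{n}{\lfloor n/2\rfloor}$ head-cuts, chosen independently of the ontology, always suffice, and that this is exactly the worst case. Short heads do not lower the exponential base, even when all $m$ atoms of the program are counted: for every $\varepsilon>0$ and all large $m$, some program with at most two atoms per head needs $2^{(1-\varepsilon)m}$ such head-cuts. The base drops if the ontology may be queried while a head-cut is built. With at most two atoms per head, and with arbitrary bodies and ontology, one randomly built head-cut refutes a nonminimal candidate with probability at least $3^{-n/3}$. The base $3^{1/3}$ is optimal when the ontology is accessible only through atomic entailment queries.

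## 1 Introduction

The logic of minimal knowledge and negation as failure (MKNF) is due to Lifschitz [10]. Motik and Rosati [14] used it to join rules and description logic ontologies in hybrid MKNF knowledge bases, and Knorr et al. [9] gave these a three-valued semantics. When rules have disjunctive heads, the hard part of recognizing a model is establishing its minimality.

Killen and You [7] reduce this task to least fixpoints. They associate with a candidate partition $(T,P)$ a set $H$ of head-cuts, and with each $R\in H$ a monotone operator $Q^R$. Under side conditions recalled below, their main theorem says that the candidate is a model exactly when $\operatorname{lfp}Q^R=P$ for every $R\in H$. The set $H$ is exponential in the number of rules, and two-atom heads over $n$ atoms can already produce $2^{n(n-1)/2}$ head-cuts. Killen and You identify the size of $H$ as the source of the cost of their test and point to reductions for special classes. This leaves the question of how far $H$ can be reduced in general.

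We consider finite ground programs with $m$ atoms. We write $n\le m$ for the larger of the number of true atoms and the number of undefined atoms that occur in heads offering a choice.

- The set $H$ can be replaced by at most $\binom{n}{\lfloor n/2\rfloor}$ head-cuts that, like $H$, do not depend on the ontology (Theorem 4.1). This bound is attained for every $n\ge2$ (Proposition 5.1).
- For every $\varepsilon>0$ and all large $m$, ontology-independent families need $2^{(1-\varepsilon)m}$ members for some linear-size program with at most two atoms per head (Theorem 5.1).
- If heads have at most two atoms and head-cuts are built using entailment queries, then $O(3^{n/3})$ random head-cuts suffice with bounded one-sided error (Theorem 6.1 and Corollary 6.1). For a black-box ontology this is optimal up to a constant factor (Theorem 6.2).

Section 2 gives motivation and reviews earlier work, and Section 3 fixes definitions. Section 4 presents the ontology-independent characterization, and Section 5 proves the lower bounds for it. Section 6 treats head-cuts that consult the ontology. We close with a discussion in Section 7.

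## 2 Motivation

A solver for hybrid MKNF would like to treat its description logic reasoner as a black box. The loop formulas of Kinahan et al. [8] assume that a dependency graph for the ontology is supplied. Head-cuts need only entailment queries, so it is natural to ask for the price of this convenience.

Existing ways to shorten the minimality test exploit structure. Examples are head-cycle freeness [1], the two-valued techniques of Killen and You [6], and the backdoors of Fichte and Szeider [3]. For programs without an ontology, a backdoor to normality of size $d$ gives a test with $2^d$ checks. These methods can beat ours on particular inputs. Our concern is the worst case.

Without an ontology, a head-cut is essentially a Horn strengthening in the sense of Selman and Kautz [17], and our question is related to counting minimal models. Lonc and Truszczyński [11] extend the bound $3^{n/3}$ of Moon and Moser [13] to clauses and rules with two literals *in total*. For heads of size $k$ and long bodies, the monotone local search of Fomin et al. [4] gives the base $2-1/k$, which is $3/2$ for $k=2$. Gurumukhani et al. [5] also study long clauses with few positive literals. We obtain the optimal base $3^{1/3}$ for $k=2$ with arbitrary bodies and an arbitrary ontology.

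These counting results might suggest that short heads always permit a fixed family of $c^m$ head-cuts with $c<2$. Theorem 5.1 refutes this. An ontology can make any model of the rules minimal, so a fixed family must account for all of them.

## 3 Preliminaries

A *knowledge base* $\mathcal K=(\mathcal O,\mathcal P)$ consists of an ontology with first-order translation $\pi(\mathcal O)$ and a finite set of ground rules
$$\mathbf K h_1,\dots,\mathbf K h_i\leftarrow \mathbf K p_1,\dots,\mathbf K p_j,\ \mathbf{not}\,q_1,\dots,\mathbf{not}\,q_l .$$
We omit $\mathbf K$ and regard $head(r)$, $body^+(r)$ and $body^-(r)$ as sets of atoms. The set of atoms of $\mathcal P$ is $\mathsf{KA}$, and $m=|\mathsf{KA}|$. Interpretations obey the standard name assumption [14]. For $X\subseteq\mathsf{KA}$, let $\operatorname{Mod}(X)$ be the set of interpretations that satisfy $\pi(\mathcal O)$ and all atoms of $X$. Put
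$$\operatorname{cl}(X)=\{a\in\mathsf{KA}\mid a\text{ holds throughout }\operatorname{Mod}(X)\}.$$
This operator is extensive, monotone and idempotent. A set $X$ is *closed* if $\operatorname{cl}(X)=X$.

A *partition* is a pair $(T,P)$ with $T\subseteq P\subseteq\mathsf{KA}$. Atoms in $T$ are true, those in $P\setminus T$ are undefined, and the others are false. An *MKNF interpretation* is a pair $(M,N)$ of sets of interpretations with $\emptyset\ne N\subseteq M$. It *induces* the partition in which $T$ consists of the atoms true throughout $M$, and $P$ of those true throughout $N$.

We use the semantics of [9] as formulated in [7], written out for rules. Let $(M,N)$ induce $(T,P)$ and let $(M',N')$ induce $(T',P')$. Then $(M',N')$ *satisfies $\mathcal K$ relative to* $(M,N)$ if $\pi(\mathcal O)$ holds throughout $M'$ and every rule $r$ satisfies
$$body^+(r)\subseteq T'\ \text{ and }\ body^-(r)\cap P=\emptyset\ \Longrightarrow\ head(r)\cap T'\neq\emptyset,\tag{1}$$
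$$body^+(r)\subseteq P'\ \text{ and }\ body^-(r)\cap T=\emptyset\ \Longrightarrow\ head(r)\cap P'\neq\emptyset.\tag{2}$$
These conditions say that the head is at least as true as the body, with $\mathbf K$ evaluated in $(M',N')$ and $\mathbf{not}$ in $(M,N)$. The pair $(M,N)$ is an *MKNF model* if it satisfies $\mathcal K$ relative to itself, and no other MKNF interpretation $(M',N')$ with $M'\supseteq M$ and $N'\supseteq N$ satisfies $\mathcal K$ relative to $(M,N)$.

A partition is *saturated* if $T$ and $P$ are closed and $\operatorname{Mod}(P)\neq\emptyset$. Its *canonical pair* $(\operatorname{Mod}(T),\operatorname{Mod}(P))$ is then an MKNF interpretation that induces it.

We now recall the construction of [7]. Fix a partition. The body of $r$ is *true* if $body^+(r)\subseteq T$ and $body^-(r)\cap P=\emptyset$. It is *undefined* if it is not true, $body^+(r)\subseteq P$ and $body^-(r)\cap T=\emptyset$. Let $\mathcal P_1$ be the set of rules with a true body. Let $\mathcal P_2$ be the set of rules with an undefined body and no head atom in $T$. The *eligible* atoms of a rule are
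$$E(r)=head(r)\cap T\quad(r\in\mathcal P_1),\qquad E(r)=head(r)\cap(P\setminus T)\quad(r\in\mathcal P_2).$$
A *head-cut* is a function $R$ on $\mathcal P_1\cup\mathcal P_2$ with $R(r)\in E(r)$. The set $H$ of all head-cuts is the set $H^{(T,P)}_{\mathcal K}$ of [7]. It does not depend on $\mathcal O$. It is nonempty exactly when (1) and (2) hold with $(T',P')=(T,P)$.

For $R\in H$, the monotone operator $Q^R$ on subsets of $P$ is
$$Q^R(Y)=\{R(r)\mid body^+(r)\subseteq Y\}\ \cup\ \big(\operatorname{cl}(Y\cap T)\cap T\big)\ \cup\ \big(\operatorname{cl}(Y)\cap(P\setminus T)\big).$$
We say that $R$ *passes* if $\operatorname{lfp}Q^R=P$, and that it *fails* otherwise.

## 4 A Fixpoint Characterization with Fewer Head-Cuts

We first separate the justification of true atoms from that of undefined atoms.

**Definition 4.1.** Let $(B_1,U_1)=(\emptyset,T)$ and $(B_2,U_2)=(T,P)$. A *solution of layer $i$* is a closed set $X$ with $B_i\subseteq X\subseteq U_i$ that meets $E(r)$ for every $r\in\mathcal P_i$ with $body^+(r)\subseteq X$. It is *proper* if $X\ne U_i$. A head-cut $R$ *respects* a set $X$ in layer $i$ if $R(r)\in X$ for every $r\in\mathcal P_i$ with $body^+(r)\subseteq X$.

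Intuitively, a proper solution of layer 1 lowers true atoms to undefined, and a proper solution of layer 2 lowers undefined atoms to false. The next two lemmas recast the main theorem of [7] in these terms.

**Lemma 4.1.** *An MKNF interpretation $(M,N)$ that induces $(T,P)$ is an MKNF model if and only if $(T,P)$ is saturated, $(M,N)$ is its canonical pair, $H\neq\emptyset$, and neither layer has a proper solution.*

*Proof.* (⇒) We have $M\subseteq\operatorname{Mod}(T)$ and $\emptyset\ne N\subseteq\operatorname{Mod}(P)$, so $(T,P)$ is saturated. Conditions (1) and (2) give $H\ne\emptyset$. The canonical pair contains $(M,N)$ componentwise and induces the same partition. It therefore satisfies $\mathcal K$ relative to $(M,N)$, and so equals $(M,N)$.

If $X$ is a proper solution of layer 1, then $(\operatorname{Mod}(X),N)$ induces $(X,P)$. Condition (1) holds because $X$ is a solution, and (2) is unchanged. If $X$ is a proper solution of layer 2, then $(M,\operatorname{Mod}(X))$ induces $(T,X)$, and (1) is unchanged. A rule meeting the premise of (2) either has a head atom in $T\subseteq X$ or belongs to $\mathcal P_2$, so (2) holds too. Both cases contradict the maximality of $(M,N)$.

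(⇐) The canonical pair satisfies $\mathcal K$ relative to itself because $H\neq\emptyset$. Let $(M',N')$ contain it componentwise, satisfy $\mathcal K$ relative to it, and induce $(T',P')$. Then $T'\subseteq T$, $P'\subseteq P$, $M'\subseteq\operatorname{Mod}(T')$ and $N'\subseteq\operatorname{Mod}(P')$. In particular, $T'$ and $P'$ are closed. By (1), $T'$ is a solution of layer 1, so $T'=T$. By (2), $P'$ is then a solution of layer 2, so $P'=P$. Hence $(M',N')=(M,N)$. ∎

Canonicity is not stated in [7], but it is needed. For the program $\{a\leftarrow\}$ and the empty ontology, the pair with $M=N=\{I\mid I\models a\wedge b\}$ induces the same partition as the model, yet it is not a model.

**Lemma 4.2.** *Let $(T,P)$ be saturated. A head-cut fails if and only if it respects a proper solution of some layer.*

*Proof.* (⇐) Let $R$ respect the proper solution $X$. Put $Y=X\cup(P\setminus T)$ for layer 1, and $Y=X$ for layer 2. In layer 1, every atom of $Q^R(Y)\cap T$ comes from $\operatorname{cl}(X)$ or from a rule of $\mathcal P_1$ whose positive body lies in $X$. In layer 2, every atom of $Q^R(Y)\setminus T$ comes from $\operatorname{cl}(X)$ or from such a rule of $\mathcal P_2$. In both cases $Q^R(Y)\subseteq Y\subsetneq P$, so $R$ fails.

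(⇒) Let $Y=\operatorname{lfp}Q^R\neq P$. If $T\not\subseteq Y$, then $\operatorname{cl}(Y\cap T)\subseteq Q^R(Y)\cap T=Y\cap T$, because $T$ is closed. Thus $Y\cap T$ is a proper solution of layer 1 respected by $R$. If $T\subseteq Y$, then $\operatorname{cl}(Y)\subseteq T\cup Q^R(Y)=Y$, because $P$ is closed. Thus $Y$ is a proper solution of layer 2 respected by $R$. ∎

**Definition 4.2.** Fix $\mathcal P$ and $(T,P)$ with $H\ne\emptyset$. A set $F\subseteq H$ is a *test set* if, for every ontology for which $(T,P)$ is saturated, the canonical pair is an MKNF model exactly when every member of $F$ passes. The *choice atoms* of layer $i$ are
$$C_i=\bigcup\{E(r)\mid r\in\mathcal P_i,\ |E(r)|\ge2\},$$
and $n=\max(|C_1|,|C_2|)$.

The theorem of Killen and You says that $H$ is a test set. We now give a smaller one.

**Theorem 4.1.** *For every program $\mathcal P$ and partition $(T,P)$ with $H\neq\emptyset$, there is a test set $F$ with*
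$$|F|\le\binom{n}{\lfloor n/2\rfloor}.$$
*Thus, for every ontology, an MKNF interpretation that induces $(T,P)$ is an MKNF model if and only if $(T,P)$ is saturated, the interpretation is its canonical pair, and $\operatorname{lfp}Q^R=P$ for each $R\in F$.*

*Proof.* The subsets of a $c$-element set can be partitioned into $\binom{c}{\lfloor c/2\rfloor}$ chains [2]. The members of a chain are initial segments of one linear order. Allowing repetitions, we obtain for each $i$ a list of $\binom{n}{\lfloor n/2\rfloor}$ linear orders of $C_i$ such that every subset of $C_i$ is an initial segment of one of them.

Let $R_j$ select, for $r\in\mathcal P_i$, the first atom of $E(r)$ in the $j$th order of $C_i$. If $E(r)$ is a singleton, it selects the only atom. The two layers have no rule in common, so $R_j$ is a head-cut. Let $F$ consist of the $R_j$.

Take any ontology for which $(T,P)$ is saturated and any solution $X$ of layer $i$. Choose $j$ so that $X\cap C_i$ is an initial segment of the $j$th order. Whenever $E(r)$ meets $X$ for $r\in\mathcal P_i$, its first atom lies in $X$. Hence $R_j$ respects $X$. By Lemma 4.2, all members of $F$ pass exactly when there is no proper solution. Lemma 4.1 completes the proof. ∎

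**Example 1.** Let $T=\{a,b,c\}$ and $P=\mathsf{KA}$ for the program
$$a,b\leftarrow\qquad b,c\leftarrow\qquad a,c\leftarrow\qquad u\leftarrow\mathbf{not}\,u$$
$$x,y\leftarrow\mathbf{not}\,u\qquad y,z\leftarrow\mathbf{not}\,u\qquad x,z\leftarrow\mathbf{not}\,u.$$
Here $|H|=64$ and $n=3$. The three pairs of orders $(abc,xyz)$, $(bca,yzx)$ and $(cab,zxy)$ give a test set. Suppose the ontology says that any two of $a,b,c$ imply the third, and likewise for $x,y,z$. Then all three head-cuts pass, and the canonical pair is a model. If we delete the axiom $x\wedge y\supset z$, the first head-cut has least fixpoint $P\setminus\{z\}$ and refutes the candidate.

## 5 Lower Bounds for Test Sets

Our lower bounds use negation-free programs and the partition $T=P=\mathsf{KA}$. In this case $\mathcal P_1=\mathcal P$ and $E(r)=head(r)$, and only layer 1 can have proper solutions. Atoms are assertions of distinct concepts about one individual, so definite Horn implications between them can be written as concept inclusions. A *rule model* is a set that meets the head of every rule whose body it contains.

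**Lemma 5.1.** *In this setting, let $S\ne\mathsf{KA}$ be a rule model. There is an ontology for which the partition is saturated, the canonical pair is not an MKNF model, and a head-cut fails exactly when it respects $S$.*

*Proof.* Assert the atoms of $S$, and add $a\supset b$ for all $a\in\mathsf{KA}\setminus S$ and $b\in\mathsf{KA}$. This ontology is consistent with $\mathsf{KA}$, and its closed sets are $S$ and $\mathsf{KA}$. Hence $S$ is the only proper solution. Apply Lemmas 4.1 and 4.2. ∎

**Proposition 5.1.** *For every $n\ge2$, the bound of Theorem 4.1 is attained by a program with $\binom n2$ rules, two-atom heads and one-atom bodies.*

*Proof.* Take the rules $a_i,a_j\leftarrow p_{\{i,j\}}$ for $1\le i<j\le n$. For each $J\subseteq[n]=\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$, the set
$$S_J=\{a_i\mid i\in J\}\cup\{p_e\mid e\cap J\neq\emptyset\}$$
is a rule model other than $\mathsf{KA}$. Given $J\ne J'$, choose $i\in J\setminus J'$ and $j\in J'\setminus J$. For the rule with body $p_{\{i,j\}}$, respecting $S_J$ requires selecting $a_i$, while respecting $S_{J'}$ requires $a_j$. By Lemma 5.1, a test set has a separate member for each $J$. ∎

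This program has about $n^2/2$ atoms, so the proposition says little in terms of $m$. To reach the base 2 in terms of $m$, the same atoms must serve in heads and bodies. We arrange them in a grid of high dimension.

Let $\Gamma=[s]\times[L]^t$, where $s,t\ge1$ and $L\ge3$, and call its elements *cells*. A *line in direction $j\in[t]$* consists of the $L$ cells obtained by varying the $j$th of the last $t$ coordinates. There are $t|\Gamma|/L$ lines. The next proof uses the random-order encoding of Paturi, Pudlák and Zane [16]. Tamo and Barg [18] use random orders similarly for locally recoverable codes. Here each direction receives its own independent order.

**Lemma 5.2.** *Let $|\Sigma|=q\ge2$ and $G\subseteq\Sigma^\Gamma$. Suppose that on every line, any two members of $G$ either agree or differ in at least three cells. Then*
$$|G|\le 2q^{2\eta|\Gamma|},\qquad\text{where }\ \eta=\exp\Big(-\frac{t\ln L}{4qL}\Big).$$

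*Proof.* For each direction $j$, independently order $[L]$ by giving its elements independent uniform values in $[0,1]$. This orders every line in direction $j$. Call a cell $x$ *forced for $f\in G$ in direction $j$* if the following holds: every $g\in G$ that agrees with $f$ on the cells before $x$ on that line also has $g(x)=f(x)$. Call $x$ *free for $f$* if it is forced in no direction.

Fix $f$, $x$ and $j$, and let $\lambda$ be the line through $x$ in direction $j$. Let $W_e$ be the set of restrictions $g|_\lambda$, for $g\in G$, that differ from $f$ at $x$ and at exactly $e$ other cells. The sets $W_0$ and $W_1$ are empty. For $e\ge2$, in each word of $W_e$ reset one of those $e$ cells to its value under $f$. This map is injective, since two words with the same image differ in at most two cells. Its images differ from $f$ at $x$ and at $e-1$ other cells. Therefore
$$|W_e|\le\binom{L-1}{e-1}q^e .$$

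Condition on the value of $x$ in direction $j$ being $1-u$. Each other cell of $\lambda$ then comes after $x$ independently with probability $u$. If $x$ is not forced in this direction, some word in some $W_e$ has all its $e$ other differences after $x$. This has probability at most
$$\sum_{e\ge1}\binom{L-1}{e-1}(qu)^e=qu(1+qu)^{L-1}\le qu\exp(quL).$$
For $u\le\ln L/(2qL)$, the last expression is at most $\ln L/(2\sqrt L)\le1/2$. So $x$ is forced in direction $j$ with probability at least $\ln L/(4qL)$. These events are independent for different $j$. Hence $x$ is free for $f$ with probability at most $\eta$.

By Markov's inequality, each $f$ has at most $2\eta|\Gamma|$ free cells with probability at least $1/2$. Fix orders for which at least half of the members of $G$ have this property. List the cells lexicographically, using the usual order on $[s]$ and the chosen orders on the other coordinates. This list extends the order of every line. Encode $f$ by the sequence of its values on its free cells.

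Let $f\neq g$ be members of $G$, and let $x$ be the first cell on which they differ. Whether a cell is free depends only on the values of earlier cells. Thus $f$ and $g$ have the same free cells before $x$, and $x$ is free for both. Neither code is therefore a prefix of the other. A prefix-free code over $q$ symbols has at most $q^{2\eta|\Gamma|}$ words of length at most $2\eta|\Gamma|$, and the bound follows. ∎

**Theorem 5.1.** *For every $\varepsilon>0$ there is a constant $d$ such that, for all sufficiently large $m$, some negation-free program has $m$ atoms, at most $dm$ rules, heads of size at most two, bodies of size at most $d$, and the following properties for $T=P=\mathsf{KA}$.*

1. *Every test set has at least $2^{(1-\varepsilon)m}$ members.*
2. *For every probability distribution on $H$, there is an ontology for which the partition is saturated and the canonical pair is not an MKNF model, yet a random head-cut fails with probability at most $2^{-(1-\varepsilon)m}$.*

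*Proof.* We may assume $\varepsilon<1$.

*Parameters.* Choose $b\ge2$ such that the family $\Sigma$ of $\lfloor b/2\rfloor$-element subsets of $[b]$ has size $q\ge2^{(1-\varepsilon/2)b}$. Put $t=\lceil L/\sqrt{\ln L}\rceil$. As $L$ grows, both $t/L$ and the number $\eta$ of Lemma 5.2 tend to zero. Fix $L\ge3$ with
$$2\eta\log_2q+\frac{qt}{L}\log_23\le\frac{\varepsilon b}{4}.\tag{3}$$
Let $s=\lfloor m/(bL^t)\rfloor$ and $\Gamma=[s]\times[L]^t$.

*The program.* The *signature* of $f\in\Sigma^\Gamma$ records, for every line and every symbol, the number of occurrences of that symbol on that line modulo 3. Let $\mathcal A$ be a largest class of functions with a common signature. Then
$$|\mathcal A|\ge q^{|\Gamma|}\,3^{-qt|\Gamma|/L}.\tag{4}$$
A symbol occurs zero, one or two times in a pair of cells. This gives the following property.

(∗) If $f,g\in\mathcal A$ agree on a line outside two of its cells $x,y$, then $(g(x),g(y))$ is either $(f(x),f(y))$ or $(f(y),f(x))$.

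The atoms are the pairs $(x,i)\in\Gamma\times[b]$, together with $m-b|\Gamma|$ padding atoms. Include $a\leftarrow a$ for every atom $a$, so that all $m$ atoms occur. For every line $\lambda$, distinct cells $x,y\in\lambda$, function $f\in\mathcal A$ and element $i\in f(x)$, include the rule
$$(x,i),\,(y,i)\ \leftarrow\ \{(z,j)\mid z\in\lambda\setminus\{x,y\},\ j\in f(z)\}.\tag{5}$$
Bodies have at most $bL$ atoms, and each line contributes at most $L^2bq^L$ distinct rules. So a suitable $d$ depends only on $\varepsilon$.

*Many rule models.* For $g\in\mathcal A$, let $S_g=\{(x,i)\mid i\in g(x)\}$, which is not all of $\mathsf{KA}$. Suppose $S_g$ contains the body of (5). All symbols have the same cardinality, so $g$ agrees with $f$ on $\lambda\setminus\{x,y\}$. By (∗), $i\in g(x)$ or $i\in g(y)$. Hence $S_g$ is a rule model.

*Each head-cut respects few of them.* Fix $R\in H$ and let $G=\{f\in\mathcal A\mid R\text{ respects }S_f\}$. Suppose that $f,g\in G$ differ on a line $\lambda$ but agree on it outside two cells $x,y$. By (∗), $g(x)=f(y)$, $g(y)=f(x)$ and $f(x)\ne f(y)$. Choose $i\in f(x)\setminus f(y)$ and consider the corresponding rule (5). Its body lies in both $S_f$ and $S_g$. Its only head atom in $S_f$ is $(x,i)$, and its only head atom in $S_g$ is $(y,i)$. So $R$ cannot respect both sets, a contradiction.

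Lemma 5.2 therefore applies to $G$. If $G\ne\emptyset$, then (3) and (4) give
$$\log_2\frac{|\mathcal A|}{|G|}\ \ge\ \Big(1-\frac{3\varepsilon}4\Big)b|\Gamma|-1\ \ge\ \Big(1-\frac{3\varepsilon}4\Big)(m-bL^t)-1\ \ge\ (1-\varepsilon)m$$
for large $m$. Thus each head-cut respects at most a fraction $2^{-(1-\varepsilon)m}$ of the sets $S_f$. By Lemma 5.1, each $S_f$ must be respected by a member of any test set, which proves the first claim. Under any distribution on $H$, averaging gives an $f$ whose set $S_f$ is respected with probability at most $2^{-(1-\varepsilon)m}$. The ontology of Lemma 5.1 for $S_f$ proves the second claim. ∎

The bodies in this construction grow as $\varepsilon$ decreases. The next corollary shows that they must.

**Corollary 5.1.** *Let $2\le k\le\infty$ and $0\le\ell\le\infty$. Consider all programs with at most $k$ head atoms and $\ell$ positive body atoms per rule, and all partitions with $H\neq\emptyset$. They have test sets of size $O(c^m)$ for a common constant $c<2$ if and only if both $k$ and $\ell$ are finite.*

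*Proof.* (⇒) Theorem 5.1 excludes $\ell=\infty$. For $k=\infty$, take all rules with an empty body and $\lfloor m/2\rfloor+1$ head atoms. Every set of size $\lceil m/2\rceil$ is a rule model. The intersection of two distinct such sets misses some head, so no head-cut respects both. By Lemma 5.1, test sets have at least $\binom m{\lfloor m/2\rfloor}$ members for $m\ge2$.

(⇐) We use the known fact that the models of a CNF with $v$ variables and clauses of length at most $w$ are a union of at most $c_w^v$ subcubes, where $1\le c_w<2$. See [12] for stronger estimates.

For completeness, start with $c_0=1$. For $w\ge1$, discard tautologies, assume there is no empty clause, and take a maximal set of variable-disjoint clauses. If it has at least $v/(2w)$ members, there are at most $2^v(1-2^{-w})^{v/(2w)}$ models. Otherwise, every assignment to its at most $v/2$ variables leaves clauses of length at most $w-1$, which gives at most $(2c_{w-1})^{v/2}$ subcubes in total. Both bases are below 2.

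Read the rules of layer $i$, with heads $E(r)$, as clauses over $U_i\setminus B_i$, with the atoms of $B_i$ set to true. Apply the fact with $w=k+\ell$. Under any ontology, every solution lies in one of the resulting subcubes $\{X\mid X^-\subseteq X\subseteq X^+\}$. For a rule with $body^+(r)\subseteq X^+$, the set $X^-\cup body^+(r)$ lies in the subcube, so it contains an eligible atom. Select that atom, and select arbitrarily for the other rules. These selections respect the whole subcube. Pairing the selections for the two layers as in Theorem 4.1 gives a test set of size at most $c_w^m$. ∎

## 6 Head-Cuts that Consult the Ontology

We now postpone the selection for a rule until the atoms derived so far violate it. Throughout this section, $(T,P)$ is saturated, $H\ne\emptyset$, and the rules are listed in a fixed order.

**Definition 6.1.** Let $\prec$ be a linear order of $C_1\cup C_2$. The *run* of $\prec$ on layer $i$ starts with $X=\operatorname{cl}(B_i)$. While some $r\in\mathcal P_i$ has $body^+(r)\subseteq X$ and $E(r)\cap X=\emptyset$, it does the following.

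1. Take the first such rule $r$.
2. Let $R_\prec(r)$ be the $\prec$-first, or the only, atom of $E(r)$.
3. Replace $X$ by $\operatorname{cl}(X\cup\{R_\prec(r)\})$.

For every remaining $r\in\mathcal P_i$, let $R_\prec(r)$ be an eligible atom, taken from the final $X$ if possible. The two runs define the *lazy head-cut* $R_\prec$.

A run stays inside the closed set $U_i$ and takes at most $m$ steps. It ends in a solution that $R_\prec$ respects. By induction on its steps, it also stays inside every solution that $R_\prec$ respects. Lemma 4.2 therefore shows that $R_\prec$ fails exactly when one of the runs ends in a proper solution.

Let $g(n)$ be the largest product of positive integers whose sum is at most $n$, with $g(0)=1$. Since $j\le3^{j/3}$ for every positive integer $j$, we have $g(n)\le3^{n/3}$. Also $g(n)\ge3^{\lfloor n/3\rfloor}$. Fix $k\ge2$ with $|E(r)|\le k$ for all $r\in\mathcal P_1\cup\mathcal P_2$, and put
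$$\beta=\begin{cases}g(n)&\text{if }k=2,\\ (2-1/k)^n&\text{if }k\ge3.\end{cases}$$

**Lemma 6.1.** *Let $S$ be an inclusion-minimal solution of layer $i$. For a uniformly random order, the run on layer $i$ ends in $S$ with probability at least $1/\beta$. In particular, the layer has at most $\beta$ minimal solutions.*

The argument for $k=2$ is a randomized form of the weight merging of Motzkin and Straus [15]. The bound for $k\ge3$ is that of monotone local search [4], which we adapt to lazy head-cuts.

*Proof.* Give the atoms $a\in C_i$ independent uniform values $\tau_a\in[0,1]$, and order them by increasing value. Put $Z=C_i\setminus S$. The run starts inside $S$. While $X\subseteq S$, the set $E(r)$ of the current rule meets $S$, and selecting an atom of $S$ keeps the run inside $S$. A run that never leaves $S$ ends in $S$, by minimality.

*Case $k=2$.* Maintain a partition of $C_i$ into classes, initially singletons. Whenever the run processes a rule with two eligible atoms, merge their classes. We claim that every choice atom outside $X$ has the largest value in its class. If this holds before such a step, then the two eligible atoms are the maxima of two different classes. The smaller one enters $X$, and the larger one is the maximum of the merged class. Adding further atoms to $X$ preserves the claim.

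Write $w_a$ for the size of the class of $a$. The history of the run is determined by the outcomes of the comparisons made so far, and each of these compares two atoms of one current class. Conditioning on a history therefore constrains only the relative orders within classes. The maxima of disjoint sets of independent uniform values are independent of those relative orders. Hence, given the history, distinct choice atoms $a,z\notin X$ satisfy
$$\Pr[\tau_a<\tau_z]=\frac{w_z}{w_a+w_z}.\tag{6}$$

Let $\Phi=\prod_{z\in Z}w_z$ while $X\subseteq S$, and let $\Phi=0$ once the run has left $S$. Initially $\Phi=1$. Consider a step from $X\subseteq S$. If $E(r)\subseteq S$, no class of an atom of $Z$ changes, so $\Phi$ is unchanged. Otherwise $E(r)=\{a,z\}$ with $a\in S$ and $z\in Z$. By (6), $\Phi$ is multiplied by $(w_a+w_z)/w_z$ with probability $w_z/(w_a+w_z)$, and becomes zero otherwise.

Every step thus preserves the expectation of $\Phi$. The number of steps is bounded, so the final value has expectation 1. While $X\subseteq S$, the atoms of $Z$ lie in distinct classes, so $\Phi\le g(n)$. The final value is therefore positive with probability at least $1/g(n)$.

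*Case $k\ge3$.* Fix the values of the atoms in $S\cap C_i$. They determine the *guided run*, which always selects the first atom of $E(r)\cap S$. If it selects $a\in C_i$ for a rule $r$, put $D_a=E(r)\setminus S$. For all other $a\in S\cap C_i$, put $D_a=\emptyset$. Then $D_a\subseteq Z$ and $|D_a|\le k-1$.

The real run follows the guided run if $\tau_z>\tau_a$ whenever $z\in D_a$. Let $v=k/(2k-1)$, and read an empty minimum as 1. The conditional probability of this event is
$$\prod_{z\in Z}\ \min_{a:\,z\in D_a}(1-\tau_a)\ \ge\ v^{|Z|}\prod_{a\in S\cap C_i}\min\Big(1,\frac{1-\tau_a}{v}\Big)^{k-1}.$$
The factors in the last product are independent, and each has expectation $v/k+1-v=v$. So the run ends in $S$ with probability at least $v^{|C_i|}\ge1/\beta$.

In both cases the events for different minimal solutions are disjoint, which gives the final claim. ∎

**Theorem 6.1.** *Let $(T,P)$ be saturated, let $H\neq\emptyset$, and suppose every rule has at most $k$ eligible atoms, where $k\ge2$. The following are equivalent.*

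1. *The canonical pair of $(T,P)$ is an MKNF model.*
2. *$\operatorname{lfp}Q^{R_\prec}=P$ for every order $\prec$.*
3. *The fraction of orders with $\operatorname{lfp}Q^{R_\prec}\ne P$ is less than $1/\beta$.*

*For $k=2$ we have $\beta\le3^{n/3}$, regardless of the rule bodies and the ontology.*

*Proof.* Lemmas 4.1 and 4.2 show that the first statement implies the second, and the second implies the third. If the first is false, then by Lemma 4.1 some layer has a proper solution, and hence a minimal solution that is proper. By Lemma 6.1, at least a fraction $1/\beta$ of the orders lead to it. Their lazy head-cuts fail. ∎

**Corollary 6.1.** *Under the hypotheses of Theorem 6.1:*

1. *Testing $\lceil2\beta\rceil$ independent random lazy head-cuts always accepts an MKNF model, and rejects a canonical pair that is not a model with probability greater than $2/3$. Each test takes polynomial time with an oracle for $\operatorname{cl}$.*
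2. *A deterministic procedure decides whether the canonical pair is an MKNF model with at most $|P|\beta$ evaluations of $\operatorname{cl}$.*

*Proof.* The first claim follows from Theorem 6.1 and $(1-1/\beta)^{2\beta}\le e^{-2}$.

For the second, we use a standard counterexample-guided loop on each layer $i$. Maintain a set $\Lambda$ of implications $Y\to a$ with $Y\subseteq U_i$ and $a\in\operatorname{cl}(Y)$, initially empty. Define *$\Lambda$-solutions* as solutions with closure under $\Lambda$ in place of $\operatorname{cl}$. Every solution is a $\Lambda$-solution.

Choose a $\Lambda$-solution $X$ of least cardinality. If $X=U_i$, the layer has no proper solution. Otherwise evaluate $\operatorname{cl}(X)$. If $X$ is closed, it is a proper solution. If it is not, add $X\to a$ for some $a\in\operatorname{cl}(X)\setminus X$ and repeat.

The chosen sets are distinct, and their sizes never decrease. All chosen sets of one size are minimal $\Lambda$-solutions for the set $\Lambda$ in force when the first of them was chosen. The proof of Lemma 6.1 uses only that $\operatorname{cl}$ is a closure operator for which $U_i$ is closed, so there are at most $\beta$ such sets. Layer $i$ thus needs at most $(|U_i|-|B_i|)\beta$ evaluations. The sum over both layers is $|P|\beta$. ∎

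We finish by showing that these bounds cannot be improved for $k=2$, apart from the factors 2 and $|P|$ in the corollary and a constant. A *checker* is an algorithm, possibly randomized, that receives the program and the partition and learns about the ontology only by evaluating $\operatorname{cl}$. Its other computation is unrestricted. A *probe* is an adaptively chosen sequence of evaluations on an increasing chain of sets.

Building and testing a lazy head-cut takes one probe, since the first run stays below $T$ and the second starts at $T$. By Lemma 4.2, any given head-cut can also be tested with one probe, by closing each $B_i$ under its selected rules and $\operatorname{cl}$.

**Theorem 6.2.** *For every $n\ge2$ there is a program with $n$ atoms, two-atom heads and empty bodies for which the following hold with $T=P=\mathsf{KA}$. They hold even if ontologies are restricted to definite Horn theories of size polynomial in $n$.*

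1. *A correct deterministic checker needs at least $g(n)$ probes in the worst case.*
2. *A checker with error probability at most $1/3$ needs at least $g(n)/3$ probes in the worst case.*
3. *A one-probe checker that always accepts models rejects some nonmodel with probability at most $1/g(n)$.*

*Proof.* Split the atoms into blocks $V_1,\dots,V_h$ whose sizes are at least two and have product $g(n)$. This is possible because parts of size one and unused atoms can be absorbed into another part without decreasing the product. Include $a,b\leftarrow$ for all distinct $a,b$ in a common block. The minimal rule models omit exactly one atom from each block. They form an antichain $\mathcal S$ of size $g(n)$.

All our ontologies use new atoms $d_1,\dots,d_h$, which do not occur in the program, and contain $\bigwedge(V_j\setminus\{a\})\supset d_j$ for all $j$ and $a\in V_j$. The ontology $\mathcal O_0$ adds $d_1\wedge\dots\wedge d_h\supset b$ for every $b\in\mathsf{KA}$. For $S\in\mathcal S$, the ontology $\mathcal O_S$ instead adds $d_1\wedge\dots\wedge d_h\wedge a\supset b$ for all $a\in\mathsf{KA}\setminus S$ and $b\in\mathsf{KA}$. The partition is saturated for all of them.

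Under $\mathcal O_0$, the closure of every rule model is $\mathsf{KA}$, and every other set is closed. So the canonical pair is an MKNF model. The closure operator of $\mathcal O_S$ differs only at $S$, which becomes closed. So under $\mathcal O_S$ the canonical pair is not an MKNF model.

Fix the random bits of a checker that makes at most $p$ probes, and run it with $\mathcal O_0$. A chain contains at most one member of $\mathcal S$, so at most $p$ members are queried. For every other $S$, the execution with $\mathcal O_S$ is identical. Averaging over the random bits and over $\mathcal S$ gives an $S$ with
$$\Pr[\text{accept with }\mathcal O_S]\ \ge\ \Pr[\text{accept with }\mathcal O_0]-\frac{p}{g(n)}.$$
All three claims follow. ∎

## 7 Discussion

The characterization of Killen and You remains valid with $\binom n{\lfloor n/2\rfloor}$ head-cuts, and no smaller bound in terms of $n$ holds for families that ignore the ontology. True and undefined atoms are tested side by side, so only the larger layer matters. The upper bounds apply in particular to the empty ontology, which covers the partial stable models of disjunctive logic programs [7].

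For heads with at most two atoms, the worst-case growth rate is now determined in both settings. In terms of the number of atoms, the base is 2 for head-cuts chosen in advance, even at random. It is $3^{1/3}\approx1.443$ for head-cuts built with entailment queries. Interleaving selection with ontology reasoning therefore gives an exponential saving that no fixed family can match.

Some questions remain. For $k\ge3$, Theorems 5.1 and 6.1 still separate the two settings, but we do not claim that the base $2-1/k$ is optimal. The deterministic procedure of Corollary 6.1 bounds only calls to the ontology, and we have not obtained deterministic running time $3^{n/3}$ up to a polynomial factor. Finally, Theorem 6.2 concerns black-box access and does not restrict a solver that inspects the axioms of the ontology.
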